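\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal features and the exact detection boundary\\ for support inference in severely ill-posed problems}
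\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to test whether a nonnegative unknown, observed through a severely ill-posed convolution in white noise, has mass in a region $I\subset\R^d$. No smoothness or sparsity is assumed, and the background outside $I$ is unknown. Kretschmann and Werner asked which linear feature gives the best power for such a hypothesis. For the backward heat equation and every bounded convex region in every dimension, we identify optimal features and the minimax detection boundary, including its constant. At diffusion time $t$ and noise level $\sigma$, the smallest detectable fraction of the total mass at $x\in I$ is $(4+o(1))\exp(-\eta_I(x)\sqrt{\log(1/\sigma)/t})$, where $\eta_I(x)^2$ is the maximum of $r^2-\abs{x-c}^2$ over all balls $B(c,r)\subset I$. The boundary is attained by a test that uses one sample, has no regularization parameter, and keeps its level simultaneously for all regions. The lower bound rests on a sharp Chebyshev-type inequality for band-limited functions that are bounded outside a convex set.
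\end{abstract}

\section{Introduction}

\subsection{Convolution set-up}

Let $u$ be an unknown finite nonnegative measure on $\R^d$, $d\ge1$, with total mass $\abs{u}$. We observe
\begin{equation}\label{eq:model}
Y=Tu+\sigma Z,\qquad Tu=h*u,
\end{equation}
where $h\in L^1(\R^d)\cap L^2(\R^d)$ is a known real kernel, $\sigma>0$, and $Z$ is Gaussian white noise on $L^2(\R^d)$. A \emph{probe element} $\Phi\in L^2(\R^d)$ yields the statistic
\[
\sprod{Y,\Phi}\sim\mathcal N\Big(\int T^*\Phi\di u,\ \sigma^2\norm{\Phi}_{L^2}^2\Big),\qquad T^*\Phi(x)=\int h(y-x)\Phi(y)\di y,
\]
and we call $\phi=T^*\Phi$ the corresponding \emph{feature}. Our main example is the backward heat equation at time $t>0$, for which
\begin{equation}\label{eq:heat}
h(y)=(4\pi t)^{-d/2}e^{-\abs{y}^2/(4t)},\qquad \hat h(\xi):=\int e^{-i\xi\cdot y}h(y)\di y=e^{-t\abs{\xi}^2}.
\end{equation}

A \emph{region} is a nonempty bounded open set $I\subset\R^d$. Support inference is the problem of testing
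\begin{equation}\label{eq:test}
H_I: u(I)=0\qquad\text{vs.}\qquad K_I: u(I)>0.
\end{equation}
We also write $H_I$ for the cone of all finite nonnegative measures with $u(I)=0$. The restriction of $u$ to the complement $I^c$ is the \emph{background}. It is an infinite-dimensional nuisance parameter, and the blur spreads it into $I$. All balls $B(c,r)$ are open.

\subsection{Features, supports and resolution}

The established approach to \eqref{eq:test} fixes a feature $\phi\ge0$ supported in $\bar I$ and tests whether $\int\phi\di u>0$. Multiscale procedures of this kind were developed in \cite{SMD13,PWM18}. They need $\phi$ to lie in the range of $T^*$, which for the heat equation excludes every nonzero compactly supported $\phi$. Kretschmann, Wachsmuth and Werner \cite{KWW24} removed this restriction by allowing a bias, which they control through an a priori norm bound on $u$. Kretschmann and Werner \cite{KW25} derived such regularized tests from Gaussian priors as maximum a posteriori (MAP) tests and applied them to the backward heat equation.

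Two problems are left open at the end of \cite{KW25}. The first is which feature should be used for a given real-world hypothesis, with \eqref{eq:test} as the example. The second concerns data-driven tests: their level is proven only when a second, independent sample is available, although the one-sample version performs very well in simulations. Note also that a spectral source condition does not fit \eqref{eq:test} for the heat equation, since it makes $u$ real analytic and so reduces $H_I$ to $u=0$.

General minimax theory reduces tests between convex hypotheses to a convex program \cite{Don94,GJN15}, but does not give its value. Sharp resolution limits are known for testing one point source against two \cite{KMW21}, and stability results are known for sparse nonnegative measures \cite{MC16,DDP17}. Logarithmic rates for estimating a convex support under Gaussian blur are given in \cite{BKY21}. Closest to our setting is the work of Chen et al.\ \cite{CDH25} on arbitrary probability measures on the torus. They show that frequencies up to order $r^{-1}\log(1/\epsilon)$ suffice to locate a mass $\epsilon$ within distance $r$. Their focus is the dependence on the dimension, and constants are not determined. For a fixed region, these constants appear in the exponent of the detectable mass, so they determine the rate. We are not aware of a sharp result for \eqref{eq:test} in a severely ill-posed problem.

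\subsection{Contribution and structure of the paper}

We answer the question about the best feature for the backward heat equation on $\R^d$ and convex regions. The answer involves the \emph{effective bandwidth} and the \emph{depth} of a point $x\in I$,
\begin{equation}\label{eq:depth}
N:=\sqrt{t^{-1}\log(1/\sigma)},\qquad
\eta_I(x):=\Big(\max_{B(c,r)\subset I}\big(r^2-\abs{x-c}^2\big)\Big)^{1/2}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows that for $\abs u\le1$ the smallest mass at $x$ that can be detected against every background is
\begin{equation}\label{eq:boundary}
\frac{1+o(1)}{\cosh^2\big(N\eta_I(x)/2\big)}\qquad\text{as }\sigma\to0.
\end{equation}
This holds uniformly in $x$ and in all convex subregions $I$ of a fixed ball. Up to a smooth cut-off far away from $I$, an optimal feature is
\begin{equation}\label{eq:introfeature}
y\mapsto\sinh^2\Big(\frac n2\sqrt{r^2-\abs{y-c}^2}\Big),
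\end{equation}
where $B(c,r)$ attains the maximum in \eqref{eq:depth} and $n$ is slightly smaller than $N$. This feature is not supported in $\bar I$: outside the ball it oscillates between $-1$ and $0$. If $I$ is an ellipsoid, in particular an interval, then one feature is optimal for all alternatives at once.

In Section~\ref{sec:test} we define a one-sample test that selects the feature from the data. We prove that it keeps its level and that it matches the oracle test up to a logarithmic factor in the noise level. Section~\ref{sec:extremal} solves the underlying extremal problem. Its key step is the construction of least favourable backgrounds on a rational curve that avoids $I$. In Section~\ref{sec:boundary} we derive \eqref{eq:boundary}, show that regularized tests with a fixed localized feature do not attain it, and treat other severely ill-posed kernels. Section~\ref{sec:fixed} gives the exact exponent for a fixed background, and Section~\ref{sec:outlook} lists what remains open.

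\section{Tests with a data-driven feature}\label{sec:test}

If $\phi\le0$ on $I^c$, then $\int\phi\di u\le0$ for all $u\in H_I$. Every such feature can be used for \eqref{eq:test}, and we let the data choose among them. As in \cite[Section~4]{KWW24}, we take probe elements from a space on which the noise is a bounded functional. Let $\Zs\subset L^2(\R^d)$ be the Hilbert space with norm
\[
\norm{\Phi}_\Zs:=\norm{(1+\abs{\cdot}^2)^{d/2}(1-\Delta)^d\Phi}_{L^2}\ge\norm{\Phi}_{L^2}.
\]
The operator $(1-\Delta)^{-d}(1+\abs\cdot^2)^{-d/2}$ has a square integrable kernel, so the embedding $\Zs\hookrightarrow L^2$ is Hilbert--Schmidt. Hence $Z$ has a version in $\Zs^*$ with $\mathbb E\norm{Z}_{\Zs^*}^2<\infty$. For $\alpha\in(0,1)$, let $z_\alpha$ be the $(1-\alpha)$-quantile of $\norm Z_{\Zs^*}$, and define
\[
S_I(Y):=\sup\big\{\sprod{Y,\Phi}:\norm\Phi_\Zs\le1,\ T^*\Phi\le0\text{ on }I^c\big\},\qquad
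\Psi_I(Y):=\begin{cases}1&\text{if }S_I(Y)>\sigma z_\alpha,\\0&\text{otherwise.}\end{cases}
\]
This calibration follows the principle of strict bounds, see \cite{Sta92}.

\begin{theorem}\label{thm:level}
Let $u$ be any finite nonnegative measure. With probability at least $1-\alpha$, we have $\Psi_I(Y)=0$ simultaneously for all regions $I$ with $u(I)=0$. If $S_I(Tu)\ge2s\sigma$ for some $s\ge z_\alpha$, then the power of $\Psi_I$ at $u$ is at least $1-s^{-2}\,\mathbb E\norm Z_{\Zs^*}^2$.
\end{theorem}
\begin{proof}
We have $\abs{S_I(Y)-S_I(Tu)}\le\sigma\norm Z_{\Zs^*}$ for all $I$, and $S_I(Tu)=0$ if $u\in H_I$. So no true hypothesis is rejected when $\norm Z_{\Zs^*}\le z_\alpha$. In the second situation, $\Psi_I$ rejects whenever $\norm Z_{\Zs^*}<s$, and Markov's inequality applies.
\end{proof}

\subsection{Comparison with the oracle test}

Let $Q$ be the standard normal distribution function and $D_I(u):=\inf_{v\in H_I}\norm{Tu-Tv}_{L^2}$. By the Neyman--Pearson lemma, the power at $u$ of any level-$\alpha$ test of $H_I$ is at most
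\begin{equation}\label{eq:NP}
Q\big(Q^{-1}(\alpha)+D_I(u)/\sigma\big)\le\alpha+D_I(u)/\sigma.
\end{equation}
Projection onto the closure of the convex cone $TH_I$ gives
\begin{equation}\label{eq:moreau}
D_I(u)=\max\big\{\sprod{Tu,\Phi}:\norm\Phi_{L^2}\le1,\ T^*\Phi\le0\text{ on }I^c\big\}.
\end{equation}
If $D_I(u)>0$, the linear test based on a maximizer attains the left-hand side of \eqref{eq:NP}. It depends on $u$ and is thus an oracle test. To compare $\Psi_I$ with it, we specialize the setting.

\begin{assumption}\label{ass:heat}
The kernel $h$ is the heat kernel \eqref{eq:heat}, and the regions under test are contained in $B(0,R)$.
\end{assumption}

Under Assumption~\ref{ass:heat}, constants $C$ and the meaning of ``small $\sigma$'' and ``large $n$'' depend only on $d,t,R,\alpha$, unless stated otherwise. By Theorem~\ref{thm:level}, for small $\sigma$,
\begin{equation}\label{eq:suff}
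S_I(Tu)\ge2N\sigma\quad\Longrightarrow\quad\Psi_I\text{ has power at least }1-1/N\text{ at }u.
\end{equation}

Let $\B_n$ be the space of bounded continuous real functions on $\R^d$ whose Fourier transform is supported in $\{\abs\xi\le n\}$. Each $f\in\B_n$ extends to an entire function on $\C^d$ that satisfies Bernstein's inequality
\begin{equation}\label{eq:bernstein}
\abs{\partial^\beta f(y+ip)}\le n^{\abs\beta}e^{n\abs p}\norm f_\infty,\qquad y,p\in\R^d,
\end{equation}
in any orthonormal coordinates, see \cite[Chapter~3]{Nik75}. Conversely, by the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor90}, an entire function bounded by $e^{n\abs p}$ times a polynomial has its Fourier transform supported in that ball. For any kernel $h$, we put
\[
\tau(n):=\Big((2\pi)^{-d}\int_{\abs\xi>n}\abs{\hat h(\xi)}^2\di\xi\Big)^{1/2}.
\]
For the heat kernel, $\tau(n)\le Cn^{d/2}e^{-tn^2}$ if $n\ge1$.

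The next lemma turns bounded band-limited probe elements into elements of $\Zs$ without changing the sign of the feature. It is proven in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{ass:heat}, there is $k_0=k_0(d)$ such that the following holds for large $n$. There is a function $w\colon\R^d\to[0,1]$ with $1-w\le e^{-2tn^2}$ on $B(0,R)$, and for every $g\in\B_n$ there is $\Phi\in\Zs$ with
\[
T^*\Phi=w\,Tg,\qquad\norm\Phi_\Zs\le n^{k_0}\norm g_\infty.
\]
Consequently, if $Tg\le0$ on $I^c$ and $\abs u\le1$, then
\begin{equation}\label{eq:window}
\int Tg\di u\le\norm g_\infty\big(n^{k_0}S_I(Tu)+e^{-2tn^2}\big).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:heat} hold and let $\sigma$ be small. If $\abs u\le1$ and $D_I(u)\ge N^{k_0+d+2}\sigma$, then $\Psi_I$ has power at least $1-1/N$ at $u$.
\end{theorem}
\begin{proof}
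Let $\Phi$ be a maximizer in \eqref{eq:moreau}, let $n=2N$, and let $g_0$ be the orthogonal projection of $\Phi$ onto the frequencies $\abs\xi\le n$. The Cauchy--Schwarz inequality gives $\norm{g_0}_\infty\le Cn^{d/2}$ and $\norm{T\Phi-Tg_0}_\infty\le\tau(n)$. Hence $g:=g_0-\tau(n)\in\B_n$ satisfies $T\Phi-2\tau(n)\le Tg\le T\Phi$, and in particular $Tg\le0$ on $I^c$. Since $e^{-tn^2}=\sigma^4$, inequality \eqref{eq:window} yields
\[
D_I(u)\le CN^{d/2}\big((2N)^{k_0}S_I(Tu)+\sigma^4\big)\le N^{k_0+d}S_I(Tu)+\sigma.
\]
The claim follows from \eqref{eq:suff}.
\end{proof}

Thus the cost of not knowing the truth is at most a power of $\log(1/\sigma)$ in the noise level, also for nonconvex regions. We will see that such a factor does not affect the detection boundary, not even its constant. For this we need a version of Lemma~\ref{lem:window} that starts from the feature.

\begin{lemma}\label{lem:feature}
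Let Assumption~\ref{ass:heat} hold, let $n$ be large and $\abs u\le1$. If $f\in\B_n$ satisfies $f\le0$ on $I^c$ and $\abs{f(y+ip)}\le M\exp(n\sqrt{R^2+\abs p^2})$ for all $y,p\in\R^d$, then
\[
\int f\di u\le CMn^d\big(n^{k_0}e^{tn^2}S_I(Tu)+e^{-tn^2}\big).
\]
\end{lemma}
\begin{proof}
Put $g(y):=\int h(p)f(y+ip)\di p$, which is real. Since $\hat f$ has compact support and $\int h(p)e^{-\xi\cdot p}\di p=e^{t\abs\xi^2}$, we have $\hat g=e^{t\abs\xi^2}\hat f$. Completing the square gives
\[
\norm g_\infty\le\frac{Me^{tn^2+R^2/(4t)}}{(4\pi t)^{d/2}}\int\exp\Big(-\frac{(\sqrt{R^2+\abs p^2}-2tn)^2}{4t}\Big)\di p\le CMn^de^{tn^2},
\]
where we split the integral at $\abs p=4tn$. So $g\in\B_n$ and $Tg=f$, and \eqref{eq:window} applies.
\end{proof}

\section{Extremal features of a convex region}\label{sec:extremal}

Suppose that all frequencies up to $n$ were known exactly. A valid feature is nonpositive on $I^c$, and the unknown background may sit where the feature is most negative. We therefore ask how large $\phi(x)$ can be for $\phi\in\B_n$ with $-1\le\phi\le0$ on $I^c$. The results of this section do not involve the kernel $h$.

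\subsection{Depth and Chebyshev features}

Let $I\subset B(0,R)$ be a region. The maximum in \eqref{eq:depth} is attained by compactness, and we call a maximizer an \emph{optimal ball} for $x$. We have $0<\eta_I\le R$, and $\max_I\eta_I$ is the inradius of $I$. As a maximum of $4R$-Lipschitz functions, $\eta_I^2$ is $4R$-Lipschitz. Let $I_\delta:=I+B(0,\delta)$. If $I$ is convex and $r>\delta$, then $B(c,r)\subset I_\delta$ implies $B(c,r-\delta)\subset I$, by comparison of support functions. Hence, for convex $I$,
\begin{equation}\label{eq:enlarge}
\eta_I^2\le\eta_{I_\delta}^2\le\eta_I^2+2R\delta+\delta^2\qquad\text{on }I.
\end{equation}

Every open ellipsoid can be written as $E=\{q_E>0\}$ with $q_E(y)=r^2-\abs{L(y-c)}^2$ and an invertible matrix $L$ of operator norm one. Then $B(c,r)\subset E$. We define the \emph{Chebyshev feature}
\[
\phi_{E,n}(y):=\sinh^2\Big(\frac n2\sqrt{q_E(y)}\Big).
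\]
It is an entire function of $y$, and on $E^c$ it equals $-\sin^2(\frac n2\sqrt{-q_E})\in[-1,0]$. For $d=1$, the function $1+2\phi_{E,n}$ is the continuous Dolph--Chebyshev pattern of antenna theory \cite{Dol46,vdM54}.

\begin{lemma}\label{lem:cheb}
We have $\eta_E^2=q_E$ on $E$ and $\abs{\phi_{E,n}(y+ip)}\le\exp(n\sqrt{r^2+\abs p^2})$. In particular, $\phi_{E,n}\in\B_n$. If $\abs u\le1$, then
\begin{equation}\label{eq:chebmean}
\int\phi_{E,n}\di u\ge\int_E\cosh^2(n\eta_E/2)\di u-1.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in E$. The polynomial $q_E(y)-\abs{y-x}^2+\abs{L(y-x)}^2$ is at most $q_E(y)$, agrees with it at $x$, and has leading part $-\abs y^2$. So it equals $q_B$ for a ball $B\subset E$, and $\eta_E(x)^2\ge q_E(x)$. Conversely, let $B\subset E$ be any ball and let $e$ be a unit vector with $\abs{Le}=1$. On the line $x+\R e$, the function $q_E-q_B$ is affine. It is nonnegative at the two points where the line meets $\partial E$, hence also at $x$. Thus $\eta_E(x)^2\le q_E(x)$.

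Next, write $q:=q_E(y+ip)=\zeta\cdot\zeta$ with $\zeta=(r,iL(y+ip-c))\in\C^{d+1}$ and the bilinear dot product. Then
\[
(\Re\sqrt q)^2=\tfrac12(\abs q+\Re q)\le\abs{\Re\zeta}^2\le r^2+\abs p^2,
\]
and the bound follows from $\abs{\sinh z}\le e^{\abs{\Re z}}$. Finally, $\phi_{E,n}+1$ is nonnegative on $\R^d$ and equals $\cosh^2(n\eta_E/2)$ on $E$, which gives \eqref{eq:chebmean}.
\end{proof}

\subsection{Least favourable backgrounds}

We now show that no feature improves on the Chebyshev feature of an optimal ball. For $d=1$ this is classical, see \cite{Sch53,AL60}. For $d\ge2$ one can apply the one-dimensional result to a chord $[a,b]$ through $x$. This gives a bound with $\abs{x-a}\abs{x-b}$ in place of $\eta_I(x)^2$, which is sharp for ellipsoids but has the wrong exponent in general. At the centre of an equilateral triangle with inradius one, for instance, $\eta_I^2=1$, whereas every chord gives at least $4/3$.

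We replace the chord by a curve with one branch for each relevant contact point of the optimal ball. Complexified real curves play a similar role for polynomials bounded \emph{on} a convex body, where the extremal curves are ellipses \cite{BLMR10}. The equilibrium argument in the second step below is in the spirit of Stieltjes' electrostatic description of zeros of orthogonal polynomials.

\begin{theorem}\label{thm:curve}
Let $I$ be a convex region and $x\in I$. There are $s_1,\dots,s_m\in\R$ and $v_1,\dots,v_m\in\R^d$ with
\[
\sum_{k=1}^m v_k=0,\qquad\sum_{k=1}^m\abs{v_k}=\eta_I(x),
\]
such that $\gamma(s):=x+\sum_kv_k\cot(s_k-s)$ lies in $I^c$ for all real $s\notin\{s_1,\dots,s_m\}+\pi\mathbb Z$.
\end{theorem}
\begin{proof}
After a translation and a dilation, $B(0,1)$ is an optimal ball for $x$. Then $\eta:=\eta_I(x)$ satisfies $\eta^2=1-\abs x^2>0$.

\emph{Step 1: contact points.} We claim that $x$ lies in the convex hull of the compact set $\Gamma:=\{y\in I^c:\abs y=1\}$. Otherwise, there is an affine function $\ell$ with $\ell(x)>0$ and $\ell<0$ on $\Gamma$. The closed set $I^c\cap\{\ell\ge0\}$ does not meet the closed unit ball, so $\ell(y)/(\abs y^2-1)$ is bounded on it. For small $\delta>0$, the polynomial $1-\abs y^2+\delta\ell(y)$ is therefore nonpositive on $I^c$. It equals $q_B$ for a ball $B\subset I$ with $q_B(x)>\eta^2$, a contradiction.

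Thus $x=\sum_{j=1}^mp_jy_j$ with distinct $y_j\in\Gamma$, $p_j>0$ and $\sum_jp_j=1$. Since $\abs x<1$, we have $m\ge2$. By convexity, some hyperplane through $y_j$ misses $I$, and it must be tangent to the unit ball. Hence
\begin{equation}\label{eq:halfspace}
I\subset\{y:y\cdot y_j<1\}\qquad\text{for all }j.
\end{equation}

\emph{Step 2: an equilibrium.} Put $W_{jk}:=p_jp_k(1-y_j\cdot y_k)$. Then $W_{jj}=0$, $W_{jk}>0$ for $j\ne k$, and $\sum_{j,k}W_{jk}=\eta^2$. Let $\theta_1,\dots,\theta_m\in\R$ maximize $\prod_{j<k}\abs{\sin(\theta_j-\theta_k)}^{W_{jk}}$. They are distinct modulo $\pi$, and logarithmic differentiation gives
\begin{equation}\label{eq:equilibrium}
\sum_{k\ne j}W_{jk}\cot(\theta_k-\theta_j)=0\qquad\text{for all }j.
\end{equation}
For $s\in\C$, define the $\pi$-periodic meromorphic functions
\[
a(s):=\sum_jp_j\cot(\theta_j-s),\qquad G(s):=\sum_jp_j\cot(\theta_j-s)\,y_j.
\]
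The function
\[
G\cdot G-a^2=-\sum_{j\ne k}W_{jk}\cot(\theta_j-s)\cot(\theta_k-s)
\]
has at most simple poles, and its residues vanish by \eqref{eq:equilibrium}. Since $\cot(\theta-s)\to\pm i$ as $\Im s\to\pm\infty$, it tends to $\eta^2$ in both directions. By Liouville's theorem,
\begin{equation}\label{eq:quadric}
G\cdot G-a^2=\eta^2.
\end{equation}

\emph{Step 3: the curve.} The imaginary part of $\cot(\theta-s)$ has the sign of $\Im s$, so all zeros of $a$ are real. Between consecutive poles, $a$ increases from $-\infty$ to $\infty$ with $a'>0$. Hence $a$ has exactly $m$ zeros $s_1,\dots,s_m$ modulo $\pi$. They are simple and interlace with the $\theta_j$. Put
\[
\gamma:=G/a,\qquad\omega:=-\eta/a,\qquad v_k:=-G(s_k)/a'(s_k).
\]
The functions $\gamma$ and $\omega$ are holomorphic at $\theta_j$, with $\gamma(\theta_j)=y_j$ and $\omega(\theta_j)=0$. As $\Im s\to\pm\infty$, we have $\gamma\to x$ and $\omega\to\pm i\eta$. By \eqref{eq:quadric}, $\abs{G(s_k)}=\eta$, so their principal parts at $s_k$ are $v_k/(s_k-s)$ and $\abs{v_k}/(s_k-s)$.

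It follows that $\gamma-\sum_kv_k\cot(s_k-s)$ and $\omega-\sum_k\abs{v_k}\cot(s_k-s)$ are bounded entire functions, hence constant. Their limits as $\Im s\to\pm\infty$ are $x\mp i\sum_kv_k$ and $\pm i(\eta-\sum_k\abs{v_k})$. Therefore $\sum_kv_k=0$, $\sum_k\abs{v_k}=\eta$, and
\begin{equation}\label{eq:partial}
\gamma(s)=x+\sum_kv_k\cot(s_k-s),\qquad\omega(s)=\sum_k\abs{v_k}\cot(s_k-s).
\end{equation}

\emph{Step 4: the curve avoids $I$.} By \eqref{eq:partial}, $\abs{\gamma'}\le\omega'$ on the real line. Let $s$ be real and not a pole. The interval between consecutive poles that contains $s$ also contains a point of $\theta_j+\pi\mathbb Z$ for some $j$. Integrating from that point to $s$ gives $\abs{\gamma(s)-y_j}\le\abs{\omega(s)}$. Moreover, $\abs{\gamma(s)}^2=1+\omega(s)^2$ by \eqref{eq:quadric}. Hence
\[
2\gamma(s)\cdot y_j=\abs{\gamma(s)}^2+1-\abs{\gamma(s)-y_j}^2\ge2,
\]
and $\gamma(s)\notin I$ by \eqref{eq:halfspace}.
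\end{proof}

This curve carries a background that hides a point mass at $x$ at all frequencies up to $n$.

\begin{theorem}\label{thm:quadrature}
Let $I$ be a convex region, $x\in I$, $n>0$ and $\lambda>n\eta_I(x)$. There are measures $\nu_+,\nu_-\in H_I$ with $\abs{\nu_+}=\cosh^2(\lambda/2)$ and $\abs{\nu_-}=\sinh^2(\lambda/2)$ such that
\[
f(x)+\int f\di\nu_-=\int f\di\nu_+\qquad\text{for all }f\in\B_n.
\]
In particular, the Fourier transforms of $\delta_x+\nu_-$ and $\nu_+$ agree for $\abs\xi\le n$.
\end{theorem}
\begin{proof}
Let $\eta=\eta_I(x)$. Take $s_k$ and $v_k$ from Theorem~\ref{thm:curve}, and define $\gamma$ and $\omega$ by \eqref{eq:partial}. In the upper half-plane, each cotangent has positive imaginary part, so $\abs{\Im\gamma}\le\Im\omega$. For $f\in\B_n$ and an integer $l\ge1$, the function $f(\gamma)e^{iln\omega}$ is holomorphic and $\pi$-periodic there, and it is bounded by \eqref{eq:bernstein}. Its mean over $[0,\pi]+iy$ does not depend on $y>0$. Letting $y\to0$ and $y\to\infty$, we obtain by dominated convergence
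\begin{equation}\label{eq:moments}
\frac1\pi\int_0^\pi f(\gamma(s))e^{iln\omega(s)}\di s=f(x)e^{-\abs ln\eta}.
\end{equation}
Since $f$ is real, conjugation gives \eqref{eq:moments} for $l\le-1$. For $f=1$ it also holds with $l=0$.

Let $\rho:=e^{n\eta-\lambda}<1$ and $P_\pm(\theta):=\sum_{l\in\mathbb Z}(\pm\rho)^{\abs l}e^{il\theta}$. These Poisson kernels are positive. Let $\nu_\pm$ be the image under $\gamma$ of the measure
\[
\frac{\sinh\lambda}{2\pi}\,P_\pm(n\omega(s))\di s\qquad\text{on }(0,\pi).
\]
Then $\nu_\pm\in H_I$ by Theorem~\ref{thm:curve}. By \eqref{eq:moments}, $\abs{\nu_\pm}=\frac12\sinh\lambda\sum_l(\pm e^{-\lambda})^{\abs l}$. The two sums are $\coth(\lambda/2)$ and $\tanh(\lambda/2)$, which gives the stated masses. Only odd $l$ contribute to $P_+-P_-$, so
\[
\int f\di(\nu_+-\nu_-)=f(x)\sinh\lambda\sum_{l\text{ odd}}e^{-\abs l\lambda}=f(x).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:inequality}
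Let $I$ be a convex region, $x\in I$ and $n>0$. Then
\begin{equation}\label{eq:inequality}
\abs{f(x)}\le\cosh\big(n\eta_I(x)\big)\sup_{I^c}\abs f\qquad\text{for all }f\in\B_n.
\end{equation}
Equivalently, every $\phi\in\B_n$ with $-1\le\phi\le0$ on $I^c$ satisfies $\phi(x)\le\sinh^2(n\eta_I(x)/2)$. Equality holds for $\phi=\phi_{B,n}$ and $f=1+2\phi_{B,n}$, where $B$ is an optimal ball for $x$. If $I$ is an ellipsoid, then $\phi=\phi_{I,n}$ gives equality at all $x\in I$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:quadrature} we have $\abs{\nu_+}+\abs{\nu_-}=\cosh\lambda$. Letting $\lambda\downarrow n\eta_I(x)$ gives \eqref{eq:inequality}, and the second form follows with $f=1+2\phi$. The cases of equality follow from Lemma~\ref{lem:cheb}.
\end{proof}

In particular, the best constant in $\norm f_\infty\le C\sup_{I^c}\abs f$ on $\B_n$ is $\cosh(nr_I)$, where $r_I$ is the inradius of $I$.

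\section{The detection boundary}\label{sec:boundary}

We first turn Theorem~\ref{thm:quadrature} into a pair of measures that are hard to distinguish. This works for every kernel $h$.

\begin{lemma}\label{lem:hide}
Let $I$ be a convex region, $n,\delta>0$, and let $u_0$ be a nonnegative measure on $I$ with $\int\cosh^2(n\eta_I/2)\di u_0<1$. Then there are probability measures $u$ and $v$ with
\[
u|_I=u_0,\qquad v\in H_I,\qquad\norm{Tu-Tv}_{L^2}\le2\tau(n)+\delta.
\]
\end{lemma}
\begin{proof}
The maps $\eta_I$ and $y\mapsto T\delta_y\in L^2$ are uniformly continuous. A sufficiently fine partition of $I$ therefore yields a finite sum $u_0'=\sum_i\epsilon_i\delta_{x_i}$, $x_i\in I$, with $\abs{u_0'}=\abs{u_0}$, $\norm{Tu_0-Tu_0'}_{L^2}\le\delta$ and $\sum_i\epsilon_i\cosh^2(n\eta_I(x_i)/2)<1$. Choose $\lambda_i>n\eta_I(x_i)$ such that $\epsilon':=1-\sum_i\epsilon_i\cosh^2(\lambda_i/2)$ is positive. With the measures $\nu_{i,\pm}$ from Theorem~\ref{thm:quadrature} and any $y\in I^c$, put
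\[
u:=u_0+\sum_i\epsilon_i\nu_{i,-}+\epsilon'\delta_y,\qquad v:=\sum_i\epsilon_i\nu_{i,+}+\epsilon'\delta_y.
\]
Both have mass one. The Fourier transform of $(u-u_0+u_0')-v$ is bounded by $2$ and vanishes for $\abs\xi\le n$. Plancherel's theorem completes the proof.
\end{proof}

\subsection{Backward heat equation}

With $N$ as in \eqref{eq:depth}, we define the \emph{visibility} of $u$ in $I$ by
\[
V_I(u):=\int_I\cosh^2\big(N\eta_I(y)/2\big)\di u(y).
\]
It depends only on $u|_I$. Our main result states that its critical value is one.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:heat} there is a constant $C_0$ such that, with $\kappa:=C_0N^{-1}\log N$, the following holds for small $\sigma$ and all convex regions $I\subset B(0,R)$.
\begin{enumerate}
\item[(i)] Let $u_0$ be a nonnegative measure on $I$ with $V_I(u_0)\le1-\kappa$. Then there is a probability measure $u$ with $u|_I=u_0$ at which every level-$\alpha$ test of $H_I$ has power at most $\alpha+1/N$.
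\item[(ii)] Let $\abs u\le1$. Then $\Psi_I$ has power at least $1-1/N$ at $u$ in each of the following cases:
\begin{enumerate}
\item[(a)] $I$ is an ellipsoid and $V_I(u)\ge1+\kappa$;
\item[(b)] $u(\{x\})\cosh^2(N\eta_I(x)/2)\ge1+\kappa$ for some $x\in I$;
\item[(c)] $V_I(u)\ge C_0N^{2d}$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k_1:=k_0+d+3$ and define $n_\pm>0$ by $tn_\pm^2=tN^2\pm k_1\log N$. Then $e^{-tn_\pm^2}=\sigma N^{\mp k_1}$ and
\[
R\abs{n_\pm-N}\le\kappa_1:=\frac{Rk_1}{t}\,\frac{\log N}N.
\]
Since $\abs{(\log\cosh)'}\le1$, we have
\begin{equation}\label{eq:shift}
e^{-\kappa_1}\le\frac{\cosh^2(n_\pm\eta/2)}{\cosh^2(N\eta/2)}\le e^{\kappa_1}\qquad\text{for }0\le\eta\le R.
\end{equation}
We take $C_0\ge Rk_1/t+1$, and $\sigma$ so small that $\kappa\le1$.

(i) By \eqref{eq:shift}, $\int\cosh^2(n_+\eta_I/2)\di u_0\le e^{\kappa_1}(1-\kappa)<1$. Lemma~\ref{lem:hide} with $n=n_+$ and $\delta=\sigma/(2N)$ gives probability measures $u$ and $v\in H_I$ with $u|_I=u_0$ and
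\[
\norm{Tu-Tv}_{L^2}\le CN^{d/2-k_1}\sigma+\sigma/(2N)\le\sigma/N.
\]
Now apply \eqref{eq:NP}.

(ii) We first show that in each case there is an ellipsoid $E\subset I$ with $V_E(u)\ge1+\kappa$. In case (a) take $E=I$, and in case (b) take an optimal ball for $x$.

In case (c), partition $I$ into at most $C_1N^{2d}$ Borel sets of diameter at most $1/(8RN^2)$, where $C_1=C_1(d,R)$. One of them, say $A$, contributes at least $C_0/C_1$ to $V_I(u)$. Let $E$ be an optimal ball for a point of $A$. Both $q_E$ and $\eta_I^2$ are $4R$-Lipschitz on $I$, so $q_E\ge\eta_I^2-N^{-2}$ on $A$. The set $A\cap\{N\eta_I>1\}$ is therefore contained in $E$, and $N\eta_E\ge N\eta_I-1$ on it. The rest of $A$ contributes at most $\cosh^2(1/2)<2$. Hence $V_E(u)\ge(C_0/C_1-2)/e\ge2$, provided that $C_0\ge8C_1$.

Now let $f:=\phi_{E,n_-}$. By \eqref{eq:chebmean} and \eqref{eq:shift},
\[
\int f\di u\ge e^{-\kappa_1}(1+\kappa)-1\ge\kappa-\kappa_1-\kappa\kappa_1\ge1/N
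\]
for small $\sigma$. By Lemma~\ref{lem:cheb}, we may apply Lemma~\ref{lem:feature} with $M=1$. This gives
\[
\frac1N\le CN^{d+k_0-k_1}\frac{S_I(Tu)}\sigma+CN^{d+k_1}\sigma.
\]
As $\sigma=e^{-tN^2}$, the last term is at most $1/(2N)$ for small $\sigma$. Thus $S_I(Tu)\ge N^2\sigma/(2C)\ge2N\sigma$, and \eqref{eq:suff} completes the proof.
\end{proof}

To state this in minimax form, fix a power $\alpha'\in(\alpha,1)$ and a nonempty compact set $A\subset I$. Let $\epsilon^*_\sigma(I,A)$ be the infimum of all $\epsilon>0$ for which some level-$\alpha$ test of $H_I$ has power at least $\alpha'$ at every $u$ with $\abs u\le1$ and $u(A)\ge\epsilon$.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:main}, let $\eta:=\min_A\eta_I$ and $1/N<\min\{\alpha'-\alpha,1-\alpha'\}$. Then
\[
1-\kappa\le\epsilon_\sigma^*(I,A)\cosh^2(N\eta/2)\le
\begin{cases}
1+\kappa&\text{if $A$ is a point or $I$ is an ellipsoid},\\
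C_0N^{2d}&\text{in general}.
\end{cases}
\]
For fixed $I$ and $A$, we thus always have $\log\epsilon^*_\sigma(I,A)=-\eta N+O(\log N)$, and in the first case
\[
\epsilon_\sigma^*(I,A)=(4+o(1))\exp\Big(-\eta\sqrt{t^{-1}\log(1/\sigma)}\Big)\qquad\text{as }\sigma\to0.
\]
\end{corollary}
\begin{proof}
For the lower bound, apply (i) to a point mass at a minimizer of $\eta_I$ in $A$. For the upper bounds, apply (ii) and use $V_I(u)\ge u(A)\cosh^2(N\eta/2)$.
\end{proof}

\begin{remark}
The proof of (ii) uses only the feature $w\phi_{E,n_-}$, with $w$ from Lemma~\ref{lem:window}. Its probe element satisfies $\sprod{Tu,\Phi}\ge1/(2N)$ and $\sigma\norm\Phi_{L^2}\le CN^{-3}$. So the linear level-$\alpha$ test that rejects if $\sprod{Y,\Phi}>\sigma\norm\Phi_{L^2}Q^{-1}(1-\alpha)$ also has power tending to one. If $I$ is an ellipsoid, this single feature attains the boundary for every distribution of mass within $I$. If $I$ is a general convex region, the feature is chosen according to the location of the source, and $\Psi_I$ adapts to that location with no loss in the constant.
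\end{remark}

\begin{remark}
Sobolev smoothness does not improve the exponent. Suppose that $A$ is the closure of its interior, and restrict both hypotheses to the unit ball of $W^{s,2}(\R^d)$. Take a ball $B(x,\delta)\subset A$ and a smooth function $\psi\ge0$ supported in $B(0,\delta)$ with $0<\int\psi\le1$ and $\norm\psi_{W^{s,2}}\le1$. Convolve $\psi$ with the pair $u,v$ constructed in (i) for the region $I_\delta$ and a point mass at $x$. Both results lie in the Sobolev ball, $\psi*v$ vanishes on $I$, and the distance of their images does not increase. By \eqref{eq:enlarge}, and since $x$ and $\delta$ are arbitrary, we still have $N^{-1}\log\epsilon^*_\sigma\to-\min_A\eta_I$.
\end{remark}

\subsection{Comparison with fixed localized features}

The regularized and MAP tests of \cite{KWW24,KW25} with a guaranteed level are calibrated for a linear hypothesis about a fixed feature over a norm ball of signed functions. For Sobolev balls, the following bound applies to all of them, whatever the probe element or the prior.

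\begin{theorem}\label{thm:fixedfeature}
Let $h$ be the heat kernel, $s\ge0$, and let $\phi\in L^2(\R^d)\setminus\{0\}$ have compact support. Put
\[
\rho_\phi(n)^2:=(2\pi)^{-d}\int_{\abs\xi>n}(1+\abs\xi^2)^{-s}\abs{\hat\phi(\xi)}^2\di\xi.
\]
Any test with level $\alpha$ on $\{v:\norm v_{W^{s,2}}\le1,\ \sprod{\phi,v}=0\}$ has power at most $\alpha+\sigma^3$ at every $u$ with $\norm u_{W^{s,2}}\le\frac12$ and $0\le\sprod{\phi,u}\le\frac12\rho_\phi(2N)$. Moreover, $\limsup_{n\to\infty}e^{cn}\rho_\phi(n)=\infty$ for every $c>0$.
\end{theorem}
\begin{proof}
If $\rho_\phi(n)=O(e^{-cn})$, then $\phi$ is real analytic, which contradicts the assumptions. This proves the last claim and shows that $\rho_\phi>0$. By duality, there is a real function $g$ with $\norm g_{W^{s,2}}=1$, $\hat g=0$ on $B(0,2N)$ and $\sprod{\phi,g}=\rho_\phi(2N)$. Then $v:=u-\sprod{\phi,u}g/\rho_\phi(2N)$ satisfies the linear hypothesis, and $\norm{Tu-Tv}_{L^2}\le e^{-4tN^2}=\sigma^4$. We conclude as in \eqref{eq:NP}.
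\end{proof}

So with this calibration, no fixed localized feature has a separation rate $O(e^{-cN})$, for any $c>0$. For the indicator of an interval, the feature used for the heat equation in \cite{KW25}, we have $\rho_\phi(n)\asymp n^{-s-1/2}$. The separation rate is then at best a power of $1/\log(1/\sigma)$, while the boundary in Corollary~\ref{cor:minimax} decays faster than all such powers.

\subsection{Other severely ill-posed problems}

For regions on the scale of the inverse bandwidth, the boundary \eqref{eq:boundary} holds for a large class of kernels.

\begin{assumption}\label{ass:cutoff}
There are numbers $N_\sigma>0$ such that, for every $\delta\in(0,1)$ and as $\sigma\to0$,
\[
\sigma^{-1}\tau\big((1+\delta)N_\sigma\big)\to0,\qquad\sigma^{-1}N_\sigma^{d/2}\min_{\abs\xi\le(1-\delta)N_\sigma}\abs{\hat h(\xi)}\to\infty.
\]
\end{assumption}

If $\abs{\hat h(\xi)}\asymp e^{-t\abs\xi^a}$ with $a>0$, this holds with $N_\sigma=(t^{-1}\log(1/\sigma))^{1/a}$. If $\hat h(\xi)\ne0$ exactly for $\abs\xi<\Omega$, as for the Airy pattern of a microscope, it holds with $N_\sigma=\Omega$.

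\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:cutoff} hold, let $I$ be a convex region, $x\in I$ and $\epsilon\in(0,1)$. Consider the largest worst-case power of a level-$\alpha$ test of $H_{I/N_\sigma}$ over all $u$ with $\abs u\le1$ and $u(\{x/N_\sigma\})\ge\epsilon$. As $\sigma\to0$, it tends to $1$ if $\epsilon\cosh^2(\eta_I(x)/2)>1$, and to $\alpha$ if $\epsilon\cosh^2(\eta_I(x)/2)<1$.
\end{theorem}
\begin{proof}
We have $\eta_{I/N_\sigma}(x/N_\sigma)=\eta_I(x)/N_\sigma$. In the second case, Lemma~\ref{lem:hide} therefore applies with $n=(1+\delta)N_\sigma$ for a small fixed $\delta>0$. It gives alternatives $u$ with $D_{I/N_\sigma}(u)\le2\tau(n)+\sigma^2=o(\sigma)$, and \eqref{eq:NP} applies.

In the first case, choose $\delta\in(0,\frac12)$ with $c:=\epsilon\cosh^2((1-2\delta)\eta_I(x)/2)-1>0$. Let $B$ be an optimal ball for $x$, and let $\chi\in\B_1$ be a Schwartz function with $0\le\chi\le\chi(0)=1$. Then
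\[
\phi:=\chi(\delta(\cdot-x))\,\phi_{B,1-2\delta}\in\B_{1-\delta}\cap L^2
\]
is nonpositive on $I^c$ and at least $-1$ everywhere. As in \eqref{eq:chebmean}, $\int\phi(N_\sigma y)\di u(y)\ge c$ for all alternatives $u$. Division by $\overline{\hat h}$ in the Fourier domain gives $\Phi$ with $T^*\Phi=\phi(N_\sigma\cdot)$ and
\[
\norm\Phi_{L^2}\le\frac{N_\sigma^{-d/2}\norm\phi_{L^2}}{\min_{\abs\xi\le(1-\delta)N_\sigma}\abs{\hat h(\xi)}}=o(1/\sigma).
\]
The test that rejects if $\sprod{Y,\Phi}>\sigma\norm\Phi_{L^2}Q^{-1}(1-\alpha)$ has level $\alpha$, and its power tends to one uniformly.
\end{proof}

For a ball centred at a source that carries the fraction $\epsilon$ of the total mass, the critical radius is thus
\[
2N_\sigma^{-1}\arcosh(\epsilon^{-1/2})
\]
in every dimension. This is an exact resolution limit in the presence of an unknown background. For a band-limited kernel it does not improve as the noise vanishes.

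\section{Performance for a fixed background}\label{sec:fixed}

The least favourable backgrounds above depend on $\sigma$. We now fix a background, which may be smooth and may be known to the competing tests. The exponent turns out to be the depth of the source in the hole of the background, even if the tested region is much smaller than that hole.

\begin{assumption}\label{ass:background}
$J\subset B(0,R)$ is a convex region and $x\in J$. The background has a continuous density $b\ge0$ with $\int b\le\frac12$. It vanishes on $J$, is positive outside $\bar J$, and satisfies $b(y)\ge\abs y^{-a}$ for some $a>0$ and all large $\abs y$.
\end{assumption}

In this section, constants may also depend on $J$, $x$ and $b$. We need an integral version of Corollary~\ref{cor:inequality}, which is proven in Appendix~\ref{app:integral}.

\begin{lemma}\label{lem:integral}
Let Assumption~\ref{ass:background} hold and $\eta'>\eta_J(x)$. There are $r_1,n_1>0$ such that
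\[
\sup_{B(x,r_1)}\abs{\partial^\beta f}\le e^{\eta'n}\int\abs f\,b\di y\qquad\text{for all }n\ge n_1,\ f\in\B_n,\ \abs\beta\le2.
\]
\end{lemma}

\begin{theorem}\label{thm:background}
Let Assumptions~\ref{ass:heat} and~\ref{ass:background} hold. Let $0<\epsilon_\sigma\le\frac12$ and $0<r_\sigma\le\dist(x,J^c)$ satisfy
\[
N^{-1}\log\frac1{\epsilon_\sigma r_\sigma^2}\to\vartheta\in[0,\infty]\qquad\text{as }\sigma\to0,
\]
and put $I=B(x,r_\sigma)$ and $u=b\di y+\epsilon_\sigma\delta_x$. If $\vartheta<\eta_J(x)$, then the power of $\Psi_I$ at $u$ tends to one. If $\vartheta>\eta_J(x)$, then every level-$\alpha$ test of $H_I$ has power at most $\alpha+o(1)$ at $u$.
\end{theorem}
\begin{proof}
Write $\eta=\eta_J(x)$, $\epsilon=\epsilon_\sigma$ and $r=r_\sigma$. Suppose first that $\vartheta<\eta$. Fix $\delta\in(0,1)$ with $(1-\delta)\eta>\vartheta$, put $n=(1-\delta)N$, and let $B\subset J$ be an optimal ball for $x$. We use the feature
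\[
f(y):=\big(r^2-\abs{y-x}^2\big)\frac{\phi_{B,n}(y)}{q_B(y)}.
\]
The quotient is entire and nonnegative on $\R^d$, so $f\le0$ on $I^c$. Since $\abs{\sinh z}\le\abs ze^{\abs{\Re z}}$, the proof of Lemma~\ref{lem:cheb} bounds the quotient at $y+ip$ by $n^2e^{n(R+\abs p)}$. On $B^c$, it is at most $\min\{n^2,1/\abs{q_B}\}$. Hence $\abs f\le Cn^2$ on $B^c$, $\norm f_\infty\le Cn^2e^{nR}$, and $f\in\B_n$. As $b=0$ on $B$,
\[
\int f\di u\ge\epsilon r^2\eta^{-2}\sinh^2(n\eta/2)-Cn^2\to\infty.
\]
By \eqref{eq:bernstein}, Lemma~\ref{lem:feature} applies with $M=\norm f_\infty$. It gives $S_I(Tu)\ge e^{-tn^2-Cn}$ for small $\sigma$. Since $n=(1-\delta)N$, this eventually exceeds $2N\sigma$, and \eqref{eq:suff} applies.

Now suppose that $\vartheta>\eta$. Fix $\eta'\in(\eta,\vartheta)$, take $r_1$ from Lemma~\ref{lem:integral}, and put $n=N+1$. Let $e$ be a coordinate vector, and put $\mu:=\frac12(\delta_{x+re}+\delta_{x-re})$ if $r<r_1$ and $\mu:=0$ otherwise. In both cases $\mu\in H_I$. By Lemma~\ref{lem:integral}, combined with Taylor's formula if $r<r_1$,
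\[
\epsilon\Big|f(x)-\int f\di\mu\Big|\le C\epsilon r^2e^{\eta'n}\int\abs f\,b\di y\le\int\abs f\,b\di y\qquad\text{for all }f\in\B_n
\]
and small $\sigma$. The Hahn--Banach theorem in $L^1(b\di y)$ gives a measurable $\psi$ with $\abs\psi\le1$ and $\epsilon(f(x)-\int f\di\mu)=\int f\psi b\di y$ for all $f\in\B_n$. Then $v:=(1+\psi)b\di y+\epsilon\mu$ belongs to $H_I$. The Fourier transform of $u-v$ is bounded by $2$ and vanishes for $\abs\xi\le N+1$. Hence $D_I(u)\le2\tau(N+1)=o(\sigma)$, and \eqref{eq:NP} completes the proof.
\end{proof}

For fixed $r_\sigma$, this shows that the exponent of Corollary~\ref{cor:minimax} already occurs for every background as in Assumption~\ref{ass:background}. For fixed $\epsilon_\sigma$, it shows that $\Psi_I$ locates the source within a radius $\exp(-(\frac12+o(1))\eta_J(x)N)$, and that no test achieves a better exponent. This radius is far below the worst-case resolution of order $1/N$, and the test reaches it without knowing $J$ or $b$.

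\section{Conclusion and outlook}\label{sec:outlook}

For the backward heat equation on $\R^d$, nonnegativity alone allows support inference from one sample, at a guaranteed level and without a source condition. For convex regions, the detection boundary is determined by the depth $\eta_I$, and Chebyshev features of inscribed balls attain it. For intervals and ellipsoids, one Chebyshev feature is asymptotically optimal for all alternatives. This answers the question from \cite{KW25} about the choice of the feature in this setting.

Several cases are not covered. The simulations in \cite{KW25} use a bounded interval with Dirichlet conditions. Our least favourable backgrounds extend to infinity, so the depth has to be modified on bounded domains. For nonconvex regions, the proof of Theorem~\ref{thm:main}(ii) is unchanged, but we have no matching lower bound. For diffuse mass in a convex region that is not an ellipsoid, a factor of order $N^{2d}$ remains between our bounds. Mildly ill-posed problems have no sharp effective bandwidth and lead to a different extremal problem. Finally, $\Psi_I$ is not the one-sample MAP test of \cite{KW25}, about whose level we make no claim. Our results on the power are asymptotic in $\log(1/\sigma)$, and a numerical comparison at moderate noise levels would be of interest.

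\appendix

\section{Proof from Section \ref{sec:test}}\label{app:window}

In both appendices, $\chi\in\B_1$ is a fixed Schwartz function with $0\le\chi\le\chi(0)=1$. One may take the normalized square of the Fourier transform of an even, nonnegative, smooth bump supported in $B(0,\frac12)$. By \eqref{eq:bernstein}, $\chi(y)\ge1-\abs y$.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $m:=\lceil n^2\rceil$ and
\[
w(y):=1-\Big(1-\chi\Big(\frac y{mn}\Big)\Big)^m.
\]
This is a polynomial of degree $m$ in $\chi(\cdot/(mn))$ without constant term, so $w$ is a Schwartz function in $\B_{1/n}$. Clearly $0\le w\le1$, and $1-w\le(R/(mn))^m\le e^{-2tn^2}$ on $B(0,R)$ for large $n$. From $w\le m\chi(\cdot/(mn))$ we obtain
\begin{equation}\label{eq:what}
\abs{\partial^\beta\hat w}\le\int\abs y^{\abs\beta}w(y)\di y\le Cm(mn)^{3d}\qquad\text{for }\abs\beta\le2d.
\end{equation}
For $g\in\B_n$, define
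\[
\Phi(y):=(2\pi)^{-d}\int_{\abs\xi\le1/n}\hat w(\xi)\,e^{t\abs\xi^2}g(y-2it\xi)\,e^{i\xi\cdot y}\di\xi.
\]
For $\abs\xi\le1/n$, \eqref{eq:bernstein} gives $\abs{\partial^\beta g(y-2it\xi)}\le n^{\abs\beta}e^{2t}\norm g_\infty$. We apply $(1-\Delta_y)^d$ under the integral, use $(1+\abs y^2)^de^{i\xi\cdot y}=(1-\Delta_\xi)^de^{i\xi\cdot y}$, and integrate by parts in $\xi$. There are no boundary terms, since $\hat w$ is smooth and compactly supported. Only derivatives of $\hat w$ up to order $2d$ and of $g$ up to order $4d$ occur. With \eqref{eq:what}, this yields
\[
(1+\abs y^2)^d\abs{(1-\Delta)^d\Phi(y)}\le Cn^{13d+2}\norm g_\infty.
\]
The same bound holds for $(1+\abs y^2)^d\abs{\Phi(y)}$. Since $(1+\abs y^2)^{-d/2}$ is square integrable, we get $\norm\Phi_\Zs\le n^{k_0}\norm g_\infty$ with $k_0=13d+3$ for large $n$.

The entire extension of the heat kernel satisfies $h(p)e^{i\xi\cdot p}e^{t\abs\xi^2}=h(p-2it\xi)$. A shift of the contour of integration therefore gives
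\[
\int h(p)\,e^{t\abs\xi^2}g(y+p-2it\xi)\,e^{i\xi\cdot(y+p)}\di p=e^{i\xi\cdot y}\,Tg(y).
\]
Integrating against $(2\pi)^{-d}\hat w(\xi)$ shows that $T^*\Phi=w\,Tg$. The right-hand side is real and $T^*$ is injective on $L^2$, so $\Phi$ is real.

Finally, let $Tg\le0$ on $I^c$ and $\abs u\le1$. Then $T^*\Phi\le0$ on $I^c$, so $\sprod{Tu,\Phi}\le\norm\Phi_\Zs S_I(Tu)$. The function $(1-w)Tg$ is nonpositive on $I^c$ and at most $e^{-2tn^2}\norm g_\infty$ on $I$. Hence
\[
\int Tg\di u=\sprod{Tu,\Phi}+\int(1-w)Tg\di u\le\norm g_\infty\big(n^{k_0}S_I(Tu)+e^{-2tn^2}\big).\qedhere
\]
\end{proof}

\section{Proof from Section \ref{sec:fixed}}\label{app:integral}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
By \eqref{eq:enlarge} and the Lipschitz continuity of the squared depth, we can fix $\delta\in(0,\frac12)$ with
\[
\eta'':=\sup_{B(x,2\delta)}\eta_{J_{2\delta}}<\eta'.
\]
Constants may now depend on $\delta$. Put $F:=f\chi(\cdot-x)\in\B_{n+1}$. By Assumption~\ref{ass:background}, $\chi(\cdot-x)\le Cb$ outside $J_\delta$, so
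\begin{equation}\label{eq:outside}
\int_{J_\delta^c}\abs F\di y\le C\int\abs f\,b\di y.
\end{equation}

We first bound $F$ by local averages. Let $m$ be the integer in $(n+1,n+2]$, let $\Lambda:=\sqrt d\,e^{R+2}/\delta$, and put
\[
K(y):=\prod_{i=1}^dk(y_i),\qquad k(s):=\frac{\sin((\Lambda+1)ms)}{\pi s}\Big(\frac{\sin\Lambda s}{\Lambda s}\Big)^m.
\]
The function $\hat k$ is the convolution of the indicator of $[-(\Lambda+1)m,(\Lambda+1)m]$ with a probability measure on $[-\Lambda m,\Lambda m]$. Hence $\hat K=1$ on $[-m,m]^d$ and $F=K*F$. The product rule gives
\[
\abs{k^{(j)}(s)}\le Cm^3\min\{1,(\Lambda\abs s)^{2-m}\}\qquad\text{for }j\le2.
\]
If $\abs y\ge\delta$, then $\Lambda\abs{y_i}\ge e^{R+2}$ for some $i$. For $\abs\beta\le2$ and $m\ge4$, it follows that $\norm{\partial^\beta K}_\infty\le Cm^{3d}$ and $\int_{\abs y\ge\delta}\abs{\partial^\beta K}\le Cm^{3d}e^{-(R+2)m}$.

Let $M:=\sup_{J_{2\delta}^c}\abs F$. Since $J_{2\delta}\subset B(0,R+1)$ is convex, Corollary~\ref{cor:inequality} gives $\norm F_\infty\le e^{(R+1)m}M$. Therefore
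\begin{equation}\label{eq:local}
\abs{\partial^\beta F(y)}\le Cm^{3d}\Big(\int_{B(y,\delta)}\abs F+e^{-m}M\Big)\qquad\text{for all }y\in\R^d,\ \abs\beta\le2.
\end{equation}
If $y\notin J_{2\delta}$, then $B(y,\delta)\subset J_\delta^c$. We take $\beta=0$ and the supremum over these $y$. For large $m$, the last term can be absorbed, and \eqref{eq:outside} gives $M\le Cm^{3d}\int\abs f\,b\di y$.

By Corollary~\ref{cor:inequality} again, $\abs F\le e^{m\eta''}M$ on $B(x,2\delta)$. Inserting this into \eqref{eq:local} yields
\[
\sup_{B(x,\delta)}\abs{\partial^\beta F}\le Cm^{6d}e^{m\eta''}\int\abs f\,b\di y\qquad\text{for }\abs\beta\le2.
\]
Since $\chi(\cdot-x)\ge\frac12$ on $B(x,\delta)$, the same bound holds for $f=F/\chi(\cdot-x)$ with a larger constant. As $\eta''<\eta'$ and $m\le n+2$, the claim follows with $r_1=\delta$.
\end{proof}

\end{document}
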